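# Perfectly Truthful Calibration Measures Beyond Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration measure is truthful if no report has a lower expected error than the true probabilities. Hartline, Hu, and Wu (2026) constructed a perfectly truthful, complete and sound measure, the averaged two-bin calibration error (ATB), for $T$ *independent* states. Under dependence ATB is not truthful, and only approximately truthful measures were known.

We remove the independence assumption. The predictor commits in advance to a model, whose predictions may depend on earlier states. We construct a measure that is perfectly and strictly truthful, and complete, under *every* joint distribution. It upper-bounds ATB on every realization for every model that looks back at most $k$ states, and the truth has expected error $O((k+\log T)/T)$. We prove a matching lower bound once $k$ exceeds a constant multiple of $\log T$. Consequently, truthfulness, completeness and soundness are compatible for memory $k$ if and only if $k=o(T)$. For Markov chains of constant order and bounded influence, we also give an explicit truthful measure that is within $O(1/T)$ of ATB and is computable in $O(T\log T)$ time. At $k=0$ it equals ATB.

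## 1 Introduction

Forecasts are often made about events that influence one another. Rain today changes the chance of rain tomorrow, and each word of a text changes the distribution of the next. A forecasting model accounts for this by conditioning each prediction on the states seen so far. We would like these predictions to be *calibrated*: of the events that are assigned probability $30\%$, about $30\%$ should occur.

When a calibration measure is used to choose between models, the correct model should win. Haghtalab et al. (2024) call a measure *truthful* if the true probabilities minimize its expectation. The main theorem of Hartline, Hu, and Wu (2026) is that their averaged two-bin calibration error (ATB) is perfectly truthful, complete and sound, provided that the states are independent. We determine how far this theorem extends when they are not.

### 1.1 Non-truthfulness of ATB Under Dependence

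Dependence between neighboring states is already enough to make ATB reward an uninformative report.

**Example 1.1.** Let $y_1$ be a fair coin, and let each later state differ from its predecessor with probability $3/4$. After the first step, the true model predicts $1/4$ or $3/4$. Its residuals are martingale differences, so its expected ATB is $(3/16+o(1))/T$. The constant prediction $1/2$ has expected ATB equal to $\mathrm{Var}(\sum_t y_t)/T^2=(1/12+o(1))/T$, which is less than half as large.

The difficulty is not specific to ATB. Gokul et al. (2026) consider all measures that see only the *transcript*, that is, the realized predictions and states. They prove that when predictions may depend on earlier states, no such measure is perfectly truthful, complete and sound.

### 1.2 Our Goal: Perfect Truthfulness for Dependent States

In the batch setting, the predictor hands over its entire report before any state is revealed. We keep this timing and enlarge the report. A report is now a model $R=(r_1,\dots,r_T)$, where $r_t$ maps the earlier states to a prediction for $y_t$. The measure may inspect the model, as an evaluator of a trained predictor usually can. By the theorem of Gokul et al., some access beyond the transcript is necessary.

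A model has *memory $k$* if each prediction depends only on the previous $k$ states. Memory $0$ is the batch setting of Hartline, Hu, and Wu, and memory $T$ allows every joint distribution. We ask for which $k$ perfect truthfulness is possible, and at what cost in sampling error.

### 1.3 Overview of Our Contributions

**A Truthful Measure for Arbitrary Dependence.** Our main construction is the *delegated calibration error*, $\mathrm{DEL}$.

**Theorem 1.2** (see Theorem 3.3 and Section 3.2). *Let $0\le k\le T$ and $\Delta=(k+\log T)/T$. There is a nonnegative measure $\mathrm{DEL}$ with the following properties.*

1. *It is strictly truthful under every joint distribution, against every misreport.*
2. *Under every joint distribution, the true model has expected error $O(\Delta)$.*
3. *Every memory-$k$ model $R$ satisfies $\mathrm{DEL}(R,y)\ge\mathrm{ATB}(R,y)$ for all $y\in\{0,1\}^T$.*
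4. *Every memory-$k$ model $R$ satisfies $\mathrm{DEL}(R,y)\le\mathrm{ATB}(R,y)+O(\Delta)$ for all $y$ outside a set of $R$-probability at most $1/T$.*

*The same holds with the smooth calibration error or the distance to calibration in place of ATB, and $\sqrt\Delta$ in place of $\Delta$.*

The theorem assumes nothing about the true distribution, not even stationarity or mixing. Its only restriction concerns the submitted model, and the evaluator can check it. For any fixed $\gamma>0$, the exceptional set in part 4 can be made empty for all models with predictions in $[\gamma,1-\gamma]$. The theorem also extends to fading memory and to sparse dependence of unknown structure.

**An Explicit Measure for Short Memory.** We do not give an efficient algorithm for $\mathrm{DEL}$, and its error bound contains a term $\log T$ that ATB avoids. Both drawbacks disappear for chains like the one in Example 1.1.

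**Theorem 1.3** (see Theorem 4.2). *Fix $k$ and $\Lambda$. Consider the memory-$k$ models in which the past changes the probability of either value of the next state by a factor of at most $\Lambda$. On this class there is an explicit, perfectly truthful measure satisfying $\mathrm{ATB}\le\mathrm{MATB}\le\mathrm{ATB}+O(1/T)$ on every realization. It equals ATB when $k=0$.*

Thus $\mathrm{MATB}$ keeps the $O(1/\sqrt T)$ testing rate of ATB. It also keeps the $O(T\log T)$ running time.

**Optimality and a Sharp Threshold.** No measure can improve the dependence on $k$ in Theorem 1.2.

**Theorem 1.4** (see Theorem 5.1). *Let $C\log T\le k\le T$ for a large absolute constant $C$. Every measure that is truthful on memory-$k$ models fails to separate the following two cases in expectation: the model is correct, or the model has expected smooth calibration error $\Omega(\sqrt{k/T})$.*

It follows that the bound $O(\Delta)$ in part 2 of Theorem 1.2 is optimal in this range. It also follows that **a truthful, complete and sound measure exists for memory $k$ if and only if $k=o(T)$** (Corollary 5.2). We leave open whether the term $\log T$ is needed for general models with $k=o(\log T)$.

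### 1.4 Technical Overview

#### 1.4.1 Truthfulness from Delegation

Any loss becomes truthful if the evaluator takes the report as a belief and plays the best response to it on the predictor's behalf. The price is that the evaluator then scores this best response, which we call the *proxy*, rather than the report. Soundness needs the two to make nearly the same predictions on the sequences where the report is miscalibrated. The report considers exactly those sequences exponentially unlikely, and an unrestricted proxy would depart from the report there to repair its error.

We prevent this in two steps. First, the proxy must itself have memory $k$, and its loss is designed so that lying gains almost nothing. It must then agree closely with the report after every window of $k$ states that is not extremely rare. Second, we add another delegated decision that flags the extremely rare windows and charges a full penalty when one occurs. There are at most $T2^k$ windows, so this charge costs the true model very little.

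#### 1.4.2 A Lower Bound from Random Walks

Suppose a model describes $\kappa$ successive coin tosses, each with a favored side of probability $3/4$. An averaging argument shows that a truthful measure cannot always penalize the event that every coin lands on its favored side. If each toss is a single state, this event hides a total bias of order $\kappa$.

To hide more, we stretch each toss into a random walk with about $T/\kappa$ steps, whose exit side is the result of the toss. With a suitable encoding of the steps, each favored exit contributes a bias of order $\sqrt{T/\kappa}$, always of the same sign. The total is of order $\sqrt{\kappa T}$, while the model remembers only $\kappa+O(\log T)$ bits.

### 1.5 Related Work

**Truthful Calibration Measures.** The closest works are Hartline, Hu, and Wu (2026) and Gokul et al. (2026). Lu et al. (2025) extend the former to multi-class prediction, again with independent states. In the sequential setting, Haghtalab et al. (2024) and Qiao and Zhao (2025) obtain approximate truthfulness. Alongside their impossibility theorem, Gokul et al. improve the approximation factor to $1+\exp(-\Omega(T^{1-\varepsilon}))$ by thresholding a base measure and adding a small squared loss. We use their loss for our proxy. Lemma 5.3 is a hybrid argument, as is their impossibility proof, but it applies to measures that see the whole model.

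**Proper Scoring Rules.** Making a loss proper by playing a Bayes act is a standard construction (Grünwald and Dawid, 2004), called *properization* by Brehmer and Gneiting (2020). Our contribution in Section 3 is a choice of actions for which this construction preserves soundness on every realization.

**Testing Experts.** Access to a forecaster's whole model is known to help with a different goal, that of rejecting uninformed experts (Dekel and Feinberg, 2006; Olszewski and Sandroni, 2008). Pomatto (2021) studies that goal when the class of permitted models is restricted.

### 1.6 Paper Organization

Section 2 gives the definitions. Section 3 constructs the delegated calibration errors, Section 4 constructs $\mathrm{MATB}$, and Section 5 proves the lower bound. These three sections can be read in any order.

## 2 Preliminaries

Let $T\ge2$ and $\Omega=\{0,1\}^T$. A *model* is a sequence $R=(r_1,\dots,r_T)$ of functions $r_t:\{0,1\}^{t-1}\to[0,1]$, which we also regard as functions on $\Omega$. Any features of the $T$ individuals are fixed and absorbed into the index $t$. We use the same letter $R$ for the distribution on $\Omega$ with $\Pr[y_t=1\mid y_{<t}]=r_t$. Every distribution on $\Omega$ arises in this way. The true model is denoted by $P=(p_1,\dots,p_T)$.

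The *window* at time $t\le T+1$ is $x_t=(y_{t-k},\dots,y_{t-1})$, with indices below $1$ omitted. The class $\mathcal M_k$ of *memory-$k$ models* consists of the models in which each $r_t$ is a function of $x_t$.

### 2.1 Calibration

Let $e(v)\in L^2([0,1];\mathbb R^2)$ be the unit vector $q\mapsto(\mathbb I[v<q],\mathbb I[v\ge q])$. For a model $R$, put
$$Z_t=(y_t-r_t)\,e(r_t),\qquad S_t=Z_1+\dots+Z_t .$$
We use three *base measures*, each evaluated on the realized predictions.

- The averaged two-bin calibration error is $\mathrm{ATB}(R,y)=\|S_T\|^2/T^2$.
- The smooth calibration error (Kakade and Foster, 2008) is $\mathrm{smCal}(R,y)=\sup_w\frac1T\sum_t(r_t-y_t)w(r_t)$, over $1$-Lipschitz $w:[0,1]\to[-1,1]$.
- The lower distance to calibration (Błasiok et al., 2023) is $\mathrm{distCal}(R,y)=\inf\mathbb E|u-r_t|$. The infimum is over couplings of a uniform index $t$ with a variable $u\in[0,1]$ such that $\mathbb E[y_t\mid u]=u$.

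All three take values in $[0,1]$.

**Proposition 2.1** (Hartline, Hu, and Wu, 2026, Section 4). *On every transcript,*
$$\tfrac1{18}\,\mathrm{distCal}^2\le\tfrac29\,\mathrm{smCal}^2\le\mathrm{ATB}\le3\,\mathrm{distCal}\le 6\,\mathrm{smCal},\qquad \tfrac23\,\mathrm{smCal}\le 3\,\mathrm{distCal}.$$
*Moving each prediction by at most $\varepsilon$ changes ATB by at most $6\varepsilon$.*

The last statement also holds for $\mathrm{smCal}$ and $\mathrm{distCal}$, whose definitions give the constants $2$ and $1$.

We use the following inequality of Pinelis (1994, Theorem 3.5). A martingale in a separable Hilbert space that starts at $0$ and has increments of norm at most $1$ satisfies $\Pr[\|S_T\|\ge h]\le2e^{-h^2/(2T)}$. Hence, for every model $P$ and every $\varepsilon>0$,
$$\Pr_{y\sim P}[\mathrm{ATB}(P,y)>\varepsilon]\le2e^{-\varepsilon T/2}.\tag{1}$$
Orthogonality of the increments also gives $\mathbb E_P\,\mathrm{ATB}(P,y)\le1/(4T)$.

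### 2.2 Truthfulness, Completeness and Soundness

A *measure* assigns a real number $M(R,y)$ to a model $R$ and a sequence $y\in\Omega$.

**Definition 2.2** (Truthfulness). $M$ is *truthful on a class $\mathcal C$* of models if $\mathbb E_PM(P,y)\le\mathbb E_PM(R,y)$ for all $P,R\in\mathcal C$. It is *strictly* truthful if, in addition, equality implies that $P$ and $R$ define the same distribution.

**Definition 2.3** (Completeness and soundness). A sequence of nonnegative measures $M_T$ is *complete* on classes $\mathcal C_T$ if $\sup_{P\in\mathcal C_T}\mathbb E_PM_T(P,y)\to0$. It is *sound* if, for all sequences $Q_T,R_T\in\mathcal C_T$,
$$\mathbb E_{Q_T}M_T(R_T,y)\to0\quad\text{implies}\quad\mathbb E_{Q_T}\mathrm{smCal}(R_T,y)\to0 .$$

Truthfulness on $\mathcal M_0$ is the interim truthfulness of Hartline, Hu, and Wu.

The Brier loss $\mathrm{Br}(R,y)=\frac1T\sum_t(y_t-r_t)^2\in[0,1]$ satisfies
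$$\mathbb E_P\mathrm{Br}(R,y)-\mathbb E_P\mathrm{Br}(P,y)=\frac1T\sum_t\mathbb E_P(r_t-p_t)^2,\qquad\mathbb E_P\mathrm{Br}(P,y)\le\frac14.\tag{2}$$
It is therefore strictly truthful on all models, although it is not complete.

## 3 Truthful Family: Delegated Calibration Errors

The construction uses only one property of bounded memory: each prediction is determined by an event taken from a short list.

**Definition 3.1** (Certified models). Let $\mathcal F$ be a family of $n$ sets that cover $\Omega$, and let $\eta\ge0$. A model $R$ is *certified* if for every $t$ and $y$ there is a set $F\in\mathcal F$ with $y\in F$ and
$$|r_t(z)-r_t(y)|\le\eta\quad\text{for all }z\in F.$$
We write $\mathcal C$ for the class of certified models.

The class $\mathcal C$ contains $\mathcal M_0$. It is a finite union of closed subsets of a finite-dimensional cube, so it is compact. Let $\mathcal G$ be the family of nonempty sets $F\cap F'$ with $F,F'\in\mathcal F$. Then $|\mathcal G|\le n^2$.

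Fix a base measure $\mathrm{Cal}$ and a parameter $\zeta\in(0,1/T]$. Set
$$\theta=\frac{\zeta}{n^2},\qquad\delta=\frac{\theta}{T^4},\qquad\varepsilon=\frac2T\ln\frac2\delta=\frac2T\ln\frac{2n^2T^4}{\zeta}.$$
Let $b=\varepsilon$ if $\mathrm{Cal}=\mathrm{ATB}$, and let $b=5\sqrt\varepsilon$ for the other two base measures. By (1) and Proposition 2.1, every model $R$ satisfies
$$\Pr_{y\sim R}[\mathrm{Cal}(R,y)>b]\le\delta.\tag{3}$$

**Definition 3.2** (Delegated calibration error). Given any model $R$, certified or not, the evaluator makes two decisions.

1. *Choose a proxy.* The options are the models $A\in\mathcal C$ and an outside option $\bot$, with losses
$$\ell(A,y)=\max\{\mathrm{Cal}(A,y),b\}+\frac{\mathrm{Br}(A,y)}T,\qquad\ell(\bot,y)=b+\frac1T .$$
Let $A_R$ minimize $\mathbb E_R\,\ell(\cdot,y)$. A minimizer exists by compactness and continuity.

2. *Flag a set.* The options are the sets $U\subseteq\Omega$, with losses
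$$\varphi(U,y)=\mathbb I[y\in U]+\theta\cdot|\{G\in\mathcal G:G\not\subseteq U\}| .$$
Let $U_R$ be a minimizer of $\mathbb E_R\,\varphi(\cdot,y)$ of smallest cardinality.

Remaining ties are broken by any fixed rule. The error is
$$\mathrm{DEL}(R,y)=\ell(A_R,y)+\varphi(U_R,y)+\frac{\mathrm{Br}(R,y)}T+12\eta+\frac6T .$$

### 3.1 Truthfulness, Completeness and Soundness

**Theorem 3.3.** *The delegated calibration error has the following properties.*

1. *It is strictly truthful on the class of all models.*
2. *Every model $P$ satisfies $\mathbb E_P\mathrm{DEL}(P,y)\le\beta:=b+12\eta+9/T$.*
3. *For every $R\in\mathcal C$ and every $y\in\Omega$, we have $\mathrm{DEL}(R,y)\ge\mathrm{Cal}(R,y)$.*
4. *For every $R\in\mathcal C$ and every $y\notin U_R$, we have $\mathrm{DEL}(R,y)\le\mathrm{Cal}(R,y)+b+24\eta+15/T$. Moreover, $R(U_R)\le\zeta$.*

We need one lemma for each of the two decisions.

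**Lemma 3.4** (Rare events are flagged). *For every model $R$:*

- *(a) $R(U_R)\le\zeta$;*
- *(b) every $G\in\mathcal G$ with $R(G)<\theta$ is contained in $U_R$;*
- *(c) $U_R$ is empty if $R(G)>\zeta$ for all $G\in\mathcal G$.*

**Lemma 3.5** (The proxy follows the report). *If $R\in\mathcal C$, then $A_R$ is a model $(a_1,\dots,a_T)$, and $|a_t(y)-r_t(y)|\le2\eta+1/T$ for all $t$ and all $y\notin U_R$.*

We derive the theorem from the lemmas before proving them.

*Proof of Theorem 3.3.* Under $P$, the choices $A_P$ and $U_P$ have expected losses no larger than those of $A_R$ and $U_R$. Together with (2), this gives
$$\mathbb E_P\mathrm{DEL}(R,y)-\mathbb E_P\mathrm{DEL}(P,y)\ge\frac1{T^2}\sum_t\mathbb E_P(r_t-p_t)^2 .$$
The right side vanishes only if $R$ and $P$ agree on every history of positive $P$-probability. In that case they define the same distribution, which proves part 1.

For part 2, compare $A_P$ with $\bot$ and $U_P$ with $\emptyset$. The first three terms of $\mathrm{DEL}$ then have expectations at most $b+1/T$, $\theta n^2=\zeta\le 1/T$, and $1/(4T)$.

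Now let $R\in\mathcal C$. If $y\in U_R$, then $\mathrm{DEL}(R,y)\ge1\ge\mathrm{Cal}(R,y)$. If $y\notin U_R$, then Lemma 3.5 and Lipschitz continuity give
$$|\mathrm{Cal}(A_R,y)-\mathrm{Cal}(R,y)|\le12\eta+6/T .$$
Part 3 follows because $\ell(A_R,y)\ge\mathrm{Cal}(A_R,y)$. Part 4 follows from Lemma 3.4(a) and the bounds $\ell(A_R,y)\le\mathrm{Cal}(A_R,y)+b+1/T$ and $\varphi(U_R,y)\le\zeta$. ∎

*Proof of Lemma 3.4.* For (a), we have $R(U_R)\le\mathbb E_R\varphi(U_R,y)\le\mathbb E_R\varphi(\emptyset,y)\le\zeta$.

For (b), suppose that $R(G)<\theta$ and $G\not\subseteq U_R$. Adding $G$ to $U_R$ raises the expectation of the first term of $\varphi$ by less than $\theta$ and lowers the second term by at least $\theta$. This contradicts optimality.

For (c), part (a) shows that $U_R$ contains no member of $\mathcal G$. The empty set is therefore at least as good as $U_R$, and we chose a minimizer of smallest cardinality. ∎

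*Proof of Lemma 3.5.* The model $R$ is itself an available proxy. By (3), (2) and $\delta\le T^{-5}$,
$$\mathbb E_R\,\ell(R,y)\le b+\delta+\frac{\mathbb E_R\mathrm{Br}(R,y)}T<b+\frac1T .$$
Hence $A_R\ne\bot$. Since $\ell(A_R,y)\ge b+\mathrm{Br}(A_R,y)/T$, optimality of $A_R$ implies
$$\mathbb E_R\mathrm{Br}(A_R,y)-\mathbb E_R\mathrm{Br}(R,y)\le\delta T.$$
By (2), this says that
$$\sum_t\mathbb E_R(a_t-r_t)^2\le\delta T^2=\theta/T^2.\tag{4}$$

Fix $t$ and $y\notin U_R$. Both $R$ and $A_R$ are certified. Let $F$ and $F'$ be the sets that Definition 3.1 provides for them at $(t,y)$, and let $G=F\cap F'$. This set contains $y$, so it is not contained in $U_R$. Lemma 3.4(b) gives $R(G)\ge\theta$. By (4), some $z\in G$ has $|a_t(z)-r_t(z)|\le1/T$. Passing from $z$ to $y$ changes each of $a_t$ and $r_t$ by at most $\eta$. ∎

**Remark 3.6.** The restriction can be moved from the report to the truth. For $R\notin\mathcal C$, replace $\mathrm{DEL}(R,y)$ by $\mathrm{Cal}(R,y)+\beta+1/T$. The new measure upper-bounds $\mathrm{Cal}$ for every model. By parts 1 and 2, every true model in $\mathcal C$ remains optimal against all misreports. Corollary 5.2 shows that the restriction cannot be dropped from both places.

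### 3.2 Classes of Certified Models

We state the bounds for $\mathrm{Cal}=\mathrm{ATB}$. With $\zeta=1/T$, Theorem 3.3 gives $\beta=O(\eta+\log(nT)/T)$.

**Bounded memory.** Let $\mathcal F$ consist of the events $\{x_t=x\}$ for $t\le T$, and let $\eta=0$. Then $n\le T2^k$ and $\mathcal M_k\subseteq\mathcal C$. This proves Theorem 1.2.

Each set in $\mathcal G$ fixes at most $2k$ states. If all predictions of $R$ lie in $[\gamma,1-\gamma]$, such a set has probability at least $\gamma^{2k}$. The choice $\zeta=\gamma^{2k}/T$ then makes $U_R$ empty by Lemma 3.4(c). So for every $y$,
$$0\le\mathrm{DEL}(R,y)-\mathrm{ATB}(R,y)\le O\!\left(\frac{k\log(1/\gamma)+\log T}T\right).$$

**Fading memory.** The same family certifies every model in which states outside the window move a prediction by at most $\eta$. If this influence decays exponentially in $k$, we may take $k=O(\log T)$ and $\eta=1/T$. Then $\beta=O((\log T)/T)$.

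**Sparse dependence of unknown structure.** For $k\ge1$, let $\mathcal F$ consist of all events that fix $k$ states, so that $n\le(2eT/k)^k$. This certifies every model in which each prediction depends on at most $k$ earlier states, or is computed by a decision tree of depth $k$. A single measure covers all these structures, with
$$\beta=O\!\left(\frac{k\log(2eT/k)+\log T}{T}\right).$$
This bound also vanishes whenever $k=o(T)$.

## 4 A Two-Bin Calibration Error for Markov Chains

For $\Lambda\ge1$, let $\mathcal M_{k,\Lambda}$ be the class of memory-$k$ models such that, for all $t$ and all windows $x,x'$,
$$r_t(x)\le\Lambda\,r_t(x')\qquad\text{and}\qquad1-r_t(x)\le\Lambda\,(1-r_t(x')).$$
This class contains all of $\mathcal M_0$. It also contains every memory-$k$ model with predictions in $[\frac1{1+\Lambda},\frac\Lambda{1+\Lambda}]$. Put $K=\Lambda^k$ and $\tau=kK$.

In Example 1.1, the current window is correlated with the residual accumulated so far, and a misreport can exploit this correlation. We subtract the part of the accumulated residual that the model predicts from the window. That part depends on the time reversal of the model, so we also score the model's backward predictions.

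**Definition 4.1** (Markov ATB). For $R\in\mathcal M_{k,\Lambda}$ with all predictions in $(0,1)$, let
$$c_t=\mathbb E_R[S_{t-1}\mid x_t],\qquad\bar r_s=\Pr\nolimits_R[y_s=1\mid y_{s+1},\dots,y_{s+k}]\quad(1\le s\le T-k).$$
Define
$$N(R,y)=\|S_T\|^2-2\sum_{t=1}^T\langle Z_t,c_t\rangle,\qquad B(R,y)=\sum_{t=1}^T(y_t-r_t)^2+\sum_{s=1}^{T-k}(y_s-\bar r_s)^2,$$
$$\mathrm{MATB}(R,y)=\frac{N(R,y)+9\tau^2B(R,y)+2\tau T}{T^2}.$$
If some predictions equal $0$ or $1$, apply this definition to the model with predictions $(1-2\xi)r_t+\xi$ and let $\xi\downarrow0$.

The perturbed model lies in $\mathcal M_{k,\Lambda}$. The limit exists because its conditional probabilities are bounded rational functions of $\xi$ and $e(\cdot)$ is continuous.

**Theorem 4.2.** *For $k=0$ we have $\mathrm{MATB}=\mathrm{ATB}$. For $k\ge1$, all $P,R\in\mathcal M_{k,\Lambda}$ and all $y\in\Omega$,*
$$0\le\mathrm{MATB}(R,y)-\mathrm{ATB}(R,y)\le\frac{22\tau^2}T,\tag{5}$$
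$$\mathbb E_P\mathrm{MATB}(R,y)-\mathbb E_P\mathrm{MATB}(P,y)\ge\frac{\tau^2}{T^2}\sum_t\mathbb E_P(r_t-p_t)^2.\tag{6}$$
*In particular, $\mathrm{MATB}$ is strictly truthful on $\mathcal M_{k,\Lambda}$ for $k\ge1$.*

Example 1.1 shows that a correction of order $1/T$ is already necessary on $\mathcal M_{1,3}$.

### 4.1 Strict Truthfulness

When $k=0$, both $\tau$ and $c_t$ vanish, which gives the first claim. Assume from now on that $k\ge1$. Inequalities (5) and (6) survive the limit $\xi\downarrow0$, so we may also assume that $P$ and $R$ have full support.

Let $\rho_j=(1-1/K)^{\lfloor j/k\rfloor}$, with $0^0=1$. Then $\sum_{j\ge0}\rho_j=\tau$.

**Lemma 4.3** (Mixing). *Fix a full-support model in $\mathcal M_{k,\Lambda}$, and take expectations and $L^q$ norms under it, where $q\in\{2,\infty\}$. Let $f$ be a mean-zero function with values in a Hilbert space, and let $1\le u\le t\le T+1$.*

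- *(a) If $f$ depends only on $y_{<u}$, then $\|\mathbb E[f\mid x_t]\|_q\le\rho_{t-u}\|f\|_q$.*
- *(b) If $f$ depends only on $x_t$, then $\|\mathbb E[f\mid y_{<u}]\|_q\le\rho_{t-u}\|f\|_q$.*

Under $R$, each $Z_s$ has mean zero and norm at most $1$. Part (a) therefore gives
$$\|c_t\|_\infty\le\sum_{s<t}\rho_{t-s-1}\le\tau.\tag{7}$$

Write $d_t=p_t-r_t$ and $\bar d_s=\bar p_s-\bar r_s$ for the forward and backward prediction errors. Let
$$D^2=\sum_t\mathbb E_Pd_t^2,\qquad\bar D^2=\sum_s\mathbb E_P\bar d_s^2 .$$

**Lemma 4.4** (The gain from misreporting is quadratic). *We have*
$$\mathbb E_PN(R,y)-\mathbb E_PN(P,y)\ge-8\tau^2(D^2+\bar D^2).$$

*Proof of Theorem 4.2.* By (7), we have $|2\sum_t\langle Z_t,c_t\rangle|\le2\tau T$. Also $0\le B\le2T$. So $T^2(\mathrm{MATB}-\mathrm{ATB})$ lies between $0$ and $4\tau T+18\tau^2T\le22\tau^2T$, which is (5).

As in (2), we have $\mathbb E_PB(R,y)-\mathbb E_PB(P,y)=D^2+\bar D^2$. Combining this with Lemma 4.4 gives (6). ∎

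*Proof of Lemma 4.3.* Cut time between two consecutive steps. In the conditional probability of the future given the past, only the first $k$ factors depend on the past. Each varies by a factor of at most $\Lambda$. The joint law of past and future is therefore at least $1/K$ times the product of its marginals.

It follows that the joint law is a mixture of the product law, with weight $1/K$, and another law with the same marginals. Thus, conditioning a mean-zero function of one side on the other side multiplies its $L^q$ norm by at most $1-1/K$.

For (a), this shows that $\mathbb E[f\mid x_{u+k}]$ has norm at most $(1-1/K)\|f\|_q$ whenever $u+k\le t$. It is again mean-zero, and it depends only on $y_{<u+k}$. The Markov property gives
$$\mathbb E[f\mid x_t]=\mathbb E\big[\,\mathbb E[f\mid x_{t'}]\mid x_t\big]\qquad(u\le t'\le t).\tag{8}$$
We can therefore repeat the step $\lfloor(t-u)/k\rfloor$ times. A final conditional expectation does not increase the norm.

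For (b), if $t-k\ge u$, then $\mathbb E[f\mid y_{<t-k}]$ has norm at most $(1-1/K)\|f\|_q$ and depends only on $x_{t-k}$. We iterate in the same way. ∎

*Proof of Lemma 4.4.* Throughout, $Z_t$, $S_t$ and $c_t$ are those of the report $R$. Expanding the square gives
$$N(R,y)=\sum_t(y_t-r_t)^2+2\sum_t\langle Z_t,S_{t-1}-c_t\rangle .$$
The vector $v_t:=\mathbb E_P[Z_t\mid y_{<t}]=d_t\,e(r_t)$ is a function of $x_t$, and it vanishes when $R=P$. Put $u_t=\mathbb E_P[S_{t-1}\mid x_t]-c_t$. Then
$$\mathbb E_PN(R,y)-\mathbb E_PN(P,y)=D^2+2\sum_t\mathbb E_P\langle v_t,u_t\rangle .$$

Let $m_t=\mathbb E_Pv_t$ and $\tilde u_t=u_t-\mathbb E_Pu_t$, so that
$$u_t=\sum_{s<t}m_s-\mathbb E_Pc_t+\tilde u_t .$$
We have $\sum_t\|m_t\|^2\le\sum_t\mathbb E_P\|v_t\|^2=D^2$. Hence
$$2\sum_{s<t}\langle m_t,m_s\rangle=\Big\|\sum_tm_t\Big\|^2-\sum_t\|m_t\|^2\ge-D^2 .$$
Applying Cauchy–Schwarz to the other two parts of $u_t$, we obtain
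$$\mathbb E_PN(R,y)-\mathbb E_PN(P,y)\ge-2D\Big(\sum_t\|\mathbb E_Pc_t\|^2\Big)^{1/2}-2D\Big(\sum_t\mathbb E_P\|\tilde u_t\|^2\Big)^{1/2}.\tag{9}$$
We bound the first sum by the forward errors and the second by the backward errors.

*The first sum.* Fix $t$ and let $h_s=\mathbb E_R[c_t\mid y_{\le s}]$ for $0\le s<t$. Then $h_0=0$, $h_{t-1}=c_t$, and
$$h_s-h_{s-1}=(y_s-r_s)\big(h_s(y_{<s},1)-h_s(y_{<s},0)\big).$$
Lemma 4.3(b) and (7) give $\|h_s\|_\infty\le\tau\rho_{t-s-1}$. Taking expectations under $P$ and summing over $s$ gives
$$\|\mathbb E_Pc_t\|\le2\tau\sum_{s<t}\rho_{t-s-1}\,\mathbb E_P|d_s| .$$
By Young's convolution inequality, $(\sum_t\|\mathbb E_Pc_t\|^2)^{1/2}\le2\tau^2D$.

*The second sum.* Applying (8) under $R$ and under $P$ gives
$$c_{t+1}=\mathbb E_R[Z_t+c_t\mid x_{t+1}],\qquad\mathbb E_P[S_t\mid x_{t+1}]=\mathbb E_P[Z_t+c_t+u_t\mid x_{t+1}].\tag{10}$$
Subtracting, we get $u_{t+1}=\mathbb E_P[u_t\mid x_{t+1}]+w_t$, where
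$$w_t=\mathbb E_P[Z_t+c_t\mid x_{t+1}]-\mathbb E_R[Z_t+c_t\mid x_{t+1}].$$
The vector $Z_t+c_t$ has norm at most $1+\tau\le2\tau$. For $t\le k$ it is determined by $x_{t+1}$, so $w_t=0$. For $t>k$ it is determined by $x_{t+1}$ and the single state $y_{t-k}$, so $\|w_t\|\le4\tau|\bar d_{t-k}|$.

Since $u_1=0$, unrolling the recursion with (8) gives $u_t=\sum_{s<t}\mathbb E_P[w_s\mid x_t]$. We center each term and apply Lemma 4.3(a) under $P$:
$$\|\tilde u_t\|_2\le\sum_{s<t}\rho_{t-s-1}\|w_s\|_2 .$$
By Young's inequality again, $(\sum_t\mathbb E_P\|\tilde u_t\|^2)^{1/2}\le4\tau^2\bar D$.

The right side of (9) is therefore at least $-4\tau^2D^2-8\tau^2D\bar D\ge-8\tau^2(D^2+\bar D^2)$. ∎

### 4.2 Testing and Computational Efficiency

Consider the test that accepts when $\mathrm{MATB}\le(1+22\tau^2)/T$. By (5) and Markov's inequality, it accepts the true model with probability at least $3/4$. By Proposition 2.1, it rejects whenever $\mathrm{distCal}>\sqrt{18(1+22\tau^2)/T}$. For fixed $k$ and $\Lambda$, this is the rate that ATB achieves for independent states.

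**Proposition 4.5.** *Given $y$ and the prediction tables of a full-support model $R\in\mathcal M_{k,\Lambda}$, the value $\mathrm{MATB}(R,y)$ can be computed with $O(16^kT\log T)$ arithmetic operations.*

*Proof.* One forward pass computes the laws of all windows, and hence all backward predictions, with $O(2^kT)$ operations. The term $\|S_T\|^2$ is computed by sorting the predictions and taking prefix sums. It remains to compute $\sum_t\langle Z_t,c_t\rangle$.

Fix a threshold $q$ and one of the two bins, so that $Z_t$ and $c_t$ become scalars. Consider the vector consisting of the values $c_t(x)$ for all windows $x$, the running sum $\sum_{s<t}Z_sc_s$ along $y$, and the constant $1$. By (10), step $t$ multiplies this vector by a matrix of size at most $2^k+2$. This matrix changes only when $q$ crosses one of the values $r_t(x)$.

Store the product of the $T$ matrices in a balanced binary tree, and sweep $q$ through the at most $2^kT$ sorted values. Each update costs $O(8^k\log T)$ operations. The integrand is constant between updates, so the sweep yields the integral over $q$ exactly. ∎

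## 5 Optimality of the Dependence on Memory

The following bound applies to every measure. It assumes no continuity, symmetry or uniform bound on its values.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds whenever $C\log T\le k\le T$. For every measure $M$ that is truthful on $\mathcal M_k$, there are $P,Q,R\in\mathcal M_k$ with*
$$\mathbb E_Q\,\mathrm{smCal}(R,y)\ge c\sqrt{k/T}\qquad\text{and}\qquad\mathbb E_QM(R,y)\le\mathbb E_PM(P,y).$$

**Corollary 5.2.**

1. *Let $C\log T\le k\le T$. Among measures that are truthful on $\mathcal M_k$ and upper-bound ATB there, the optimal value of $\sup_{P\in\mathcal M_k}\mathbb E_PM(P,y)$ is $\Theta(k/T)$. With $\mathrm{smCal}$ or $\mathrm{distCal}$ in place of ATB, it is $\Theta(\sqrt{k/T})$.*
2. *Let $0\le k(T)\le T$. A sequence of measures that is truthful, complete and sound on $\mathcal M_{k(T)}$ exists if and only if $k(T)=o(T)$.*

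*Proof.* Theorem 1.2 gives the upper bounds in part 1 and the existence claim in part 2. For the lower bound in part 1, Theorem 5.1, Proposition 2.1 and Jensen's inequality give
$$\mathbb E_PM(P,y)\ge\mathbb E_Q\mathrm{ATB}(R,y)\ge\tfrac29c^2k/T .$$
The other two base measures are at least $\frac29\,\mathrm{smCal}$, so the same argument applies to them.

For the remaining direction of part 2, suppose that $k(T)/T$ is bounded away from zero along a subsequence. On that subsequence take $Q_T,R_T$ from Theorem 5.1, and elsewhere take $Q_T=R_T$. Completeness forces $\mathbb E_{Q_T}M_T(R_T,y)\to0$, which contradicts soundness. ∎

### 5.1 Favored Outcomes Cannot Be Penalized

Fix an integer $\kappa\ge1$. A *table* $g$ assigns a sign to each sign sequence of length less than $\kappa$. It defines a distribution $\pi_g$ on $z\in\{\pm1\}^\kappa$: given $z_{<i}$, the sign $z_i$ equals $g(z_{<i})$ with probability $3/4$. The *favored sequence* $z^g$ is defined by $z^g_i=g(z^g_{<i})$.

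**Lemma 5.3.** *Let $(\nu_z)_{z\in\{\pm1\}^\kappa}$ be distributions on $\Omega$. For each table $g$, let $R_g$ be a model with distribution $\sum_z\pi_g(z)\nu_z$. If $M$ is truthful on the models $R_g$, then there are tables $g,h$ such that*
$$\mathbb E_{\nu_{z^g}}M(R_g,y)\le\mathbb E_{R_h}M(R_h,y).$$

*Proof.* Draw $g$ uniformly, then $z\sim\pi_g$, then $y\sim\nu_z$. Define
$$f_i=\mathbb E\big[M(R_g,y)\mid z_{\le i}=z^g_{\le i}\big],\qquad f_i'=\mathbb E\big[M(R_g,y)\mid z_{<i}=z^g_{<i},\ z_i\ne z_i^g\big].$$
The probabilities of the conditioning events do not depend on $g$, so $g$ remains uniform under them. Also $f_{i-1}=\frac34f_i+\frac14f_i'$.

Fix $i$, and let $g'$ be the table obtained from $g$ by flipping its entry at $z^g_{<i}$. This flip does not change the first $i-1$ favored signs. So $g\mapsto g'$ is an involution, and $g'$ is uniform as well. By truthfulness,
$$\mathbb E_g\,\mathbb E_{R_{g'}}M(R_g,y)\ge\mathbb E_g\,\mathbb E_{R_{g'}}M(R_{g'},y)=f_0 .$$

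Passing from $\pi_g$ to $\pi_{g'}$ moves probability $\frac12(\frac34)^{i-1}$ from the event that defines $f_i$ to the event that defines $f_i'$. The conditional laws within these events, and all probabilities outside them, stay the same. The left side above therefore equals
$$f_0+\tfrac12\big(\tfrac34\big)^{i-1}(f_i'-f_i).$$
Hence $f_i'\ge f_i$, and so $f_{i-1}\ge f_i$.

It follows that $f_\kappa\le f_0$. These are the averages over tables of the two sides of the claimed inequality. ∎

### 5.2 Amplifying the Bias with Random Walks

Fix an integer $m\ge12$. For $\alpha\in[-1,1]$, let $W_\alpha$ be the walk on the integers that starts at $0$, stops at $\pm m$, and moves from $x$ to $x\pm1$ with probability
$$\frac{m+\alpha(x\pm1)}{2(m+\alpha x)} .$$
This is a Doob transform of the simple random walk. Its drift at $x$ is $\alpha/(m+\alpha x)$.

An initial path of length $j$ that ends at $x$ has probability $2^{-j}(1+\alpha x/m)$, which is affine in $\alpha$. Hence, for $s\in\{\pm1\}$, the walk $W_s$ exits at $sm$ almost surely, and
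$$W_{s/2}=\tfrac34W_s+\tfrac14W_{-s}.\tag{11}$$
The simple random walk visits a point $x$ with $|x|<m$ an expected $m-|x|$ times before it stops. So $W_\alpha$ visits it an expected $(m-|x|)(1+\alpha x/m)$ times. Summing over $x$, the expected duration is $m^2$ for every $\alpha$.

We encode moves relative to the origin, as in the discrete Tanaka formula. Let $\sigma(x)=1$ for $x\le0$ and $\sigma(x)=-1$ for $x>0$. A move from $x$ is written as the state $1$ if it has direction $\sigma(x)$, and as $0$ otherwise.

**Lemma 5.4.** *Let $s\in\{\pm1\}$. Let $X$ be the sum of $y_t-r_t$ over the moves of one walk, where the moves are drawn from $W_s$ and the predictions are those of $W_{s/2}$. Then $\mathbb EX\ge m/50$ and $\mathbb EX^2\le m^2/3$.*

*Proof.* At position $x$, the conditional mean of $y_t-r_t$ is
$$\frac{\sigma(x)}2\left(\frac s{m+sx}-\frac s{2m+sx}\right)=\frac{\sigma(x)\,s\,m}{2(m+sx)(2m+sx)} .$$
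We multiply by the expected number of visits, sum over $x$, and pair $x$ with $-x$:
$$\mathbb EX=\frac12\sum_{|x|<m}\frac{\sigma(x)\,s\,(m-|x|)}{2m+sx}=\frac s4+\frac12\sum_{x=1}^{m-1}(m-x)\left(\frac1{2m-x}-\frac1{2m+x}\right).$$
The last bracket is at least $x/(2m^2)$, and $\sum_{x=1}^{m-1}x(m-x)=(m^3-m)/6$. Since $m\ge12$,
$$\mathbb EX\ge\frac{m^2-1}{24m}-\frac14\ge\frac m{50}.$$

If the moves were drawn from $W_{s/2}$, then $X$ would be the final value of a martingale with conditional variances at most $1/4$. Its second moment would be at most $m^2/4$. By (11) we have $W_s\le\frac43W_{s/2}$ as measures, which gives the second claim. ∎

*Proof of Theorem 5.1.* Set
$$\kappa=\lfloor k/2304\rfloor,\qquad m=\Big\lfloor\sqrt{T/(16\kappa)}\Big\rfloor,\qquad L=\lfloor k/3\rfloor .$$
For $C$ large enough, we have $\kappa\ge14000$ and $2^{\kappa+1}T\le2^L$. Since $k\le T$, we also have $m\ge12$.

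*The models.* For a table $g$, the model $R_g$ runs $\kappa$ walks in succession. If the earlier walks exited with signs $z_{<i}$, the $i$-th walk has law $W_{g(z_{<i})/2}$. The model $Q_g$ is the same, except that it uses $W_{g(z_{<i})}$.

A *configuration* consists of the exit signs so far and the current position. There are at most $2^{\kappa+1}T\le2^L$ configurations. Fix an $L$-bit code for them that does not depend on $g$.

Divide time into epochs of $2L$ steps. The first $L$ states of an epoch spell out the current configuration deterministically. The next $L$ states encode the next $L$ moves, and equal $0$ once all walks have ended. Each prediction is determined by the latest complete record of the configuration and the moves that follow it. These lie within the previous $3L\le k$ states; the record in the first epoch is a constant. On windows with an invalid record, we predict $0$. Thus $R_g,Q_g\in\mathcal M_k$.

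*The measure does not separate them.* Continue the process past time $T$ if necessary, so that all exit signs $z$ are defined. By (11), under $R_g$ the sequence $z$ has law $\pi_g$. Given $z$, the walks are independent with laws $W_{z_1},\dots,W_{z_\kappa}$. So the conditional law $\nu_z$ of the first $T$ states does not depend on $g$, and $Q_g$ has distribution $\nu_{z^g}$. Lemma 5.3 gives tables $g,h$ with
$$\mathbb E_{Q_g}M(R_g,y)\le\mathbb E_{R_h}M(R_h,y).$$
We take $Q=Q_g$, $R=R_g$ and $P=R_h$.

*The report is miscalibrated.* Under $Q$, the deterministic steps have $y_t=r_t$. The $\kappa$ walks contribute independent sums $X_1,\dots,X_\kappa$ of the kind in Lemma 5.4. By Chebyshev's inequality,
$$\Pr\Big[\sum_iX_i<\frac{\kappa m}{100}\Big]\le\frac{\kappa m^2/3}{(\kappa m/100)^2}=\frac{10^4}{3\kappa}\le\frac14 .$$

The first $T$ steps have room for at least $L\lfloor T/(2L)\rfloor\ge T/4$ moves. The expected total number of moves is $\kappa m^2\le T/16$. By Markov's inequality, all walks end by time $T$ with probability at least $3/4$.

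With probability at least $1/2$, therefore, $\sum_{t\le T}(y_t-r_t)\ge\kappa m/100$. Taking the constant weight $w=-1$ in the definition of $\mathrm{smCal}$, and using $m\ge\frac18\sqrt{T/\kappa}$, we conclude that
$$\mathbb E_Q\,\mathrm{smCal}(R,y)\ge\frac{\kappa m}{200\,T}\ge\frac1{1600}\sqrt{\frac\kappa T}\ge c\sqrt{\frac kT}.\qquad∎$$
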